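# A Short Proof of Asymptotic Normality in Longitudinal Data under Unknown Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jetsupphasuk estimate the direct and spillover effects of treatment histories by weighted least squares. Their main theorem asserts that the estimator is asymptotically normal under three rate conditions, and its proof imports a central limit theorem for network-dependent variables. We give a short, self-contained proof from one conditional expectation and a differential inequality for the characteristic function. It uses a weaker form of the first rate condition and does not use the third. The original argument relies on three provisos that its statement omits. We make them explicit and show by counterexamples that none can be dropped.

## 1 Introduction

A treatment received over several periods may affect people other than its recipient. Someone who stops smoking, for instance, also changes what the rest of the household breathes. Wang and Jetsupphasuk (2021), henceforth WJ, measure such effects by the average marginalized response (AMR). They estimate it by fitting a marginal structural model with inverse probability weights (Robins, Hernán and Brumback, 2000). Their Theorem 1, the asymptotic normality of this estimator, underlies their confidence intervals.

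The only proof we know of is indirect. It bounds covariances between Lipschitz functions of arbitrary groups of units, a property called $\psi$-dependence, and leaves the normal approximation to Theorem 3.2 of Kojevnikov, Marmer and Song (2021). That theorem is proved by Stein's method. It brings with it a condition on quadruples of units at every distance.

In this paper we argue directly. We replace each summand by its conditional expectation given the nearby assignments, so that distant summands become independent. Deleting the neighbors of one unit, and then of two, shows that the characteristic function nearly solves the Gaussian differential equation. A Cauchy–Schwarz inequality handles the estimator's random denominators. No $\psi$-dependence, solution of Stein's equation, or count of quadruples is needed. Apart from textbook facts about weak convergence, the only result we quote is the Azuma–Hoeffding inequality.

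We obtain WJ's conclusion in full: joint normality of all coefficients, standardized by their exact covariance matrix, whose eigenvalues may vanish or diverge at different rates. Read literally, however, their statement is false. Their proof treats distant assignments as independent, the summands as bounded, and estimated propensity scores as regular M-estimates. The listed assumptions imply none of these. Our theorem includes these provisos, the first two in relaxed form, and we show that the conclusion can fail when any one is removed.

The argument draws on two strands of earlier work. The first is normal approximation under local dependence. The differential inequality is Tikhomirov's (1980) version of the method of Stein (1972), and the two successive deletions are due to Barbour, Karoński and Ruciński (1989); see also Fang (2014). Our Lemma 1 is a characteristic-function form of the Barbour–Karoński–Ruciński bound, and we claim no novelty for it. The second strand concerns decaying interference, where the rate conditions originate with Kojevnikov et al. (2021) and Leung (2022). Conditioning on nearby shocks is the usual device for near-epoch dependence (Jenish and Prucha, 2012), and Leung (2023) combines it with a dependency-graph theorem for cluster-randomized trials. Our contribution is to show that these tools, with a mean-square linearization, give WJ's theorem from two of its three conditions. Related recent results rest on other hypotheses: Jiang et al. (2025) use functional dependence measures and a martingale limit theorem, while Li and Liu (2026) work with local exposure mappings.

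Section 2 fixes notation, and Section 3 presents the estimator. Section 4 states the theorem and compares it with the original. Section 5 gives two extensions, and Section 6 concludes. The Supplementary Material contains the counterexamples (Section A) and the proofs (Section B). The whole proof of the theorem is in Sections B.1 and B.2.

## 2 The Framework

### 2.1 Set Up

There are $N$ units and a fixed number $T$ of periods. The proximity $d_{ij}\in[0,\infty]$ is symmetric, vanishes when $i=j$, and obeys the triangle inequality. Write $\mathcal N(i,p)=\{j:d_{ij}\le p\}$.

Unit $j$ has treatment history $\mathbf A_j=(A_j^{(1)},\dots,A_j^{(T)})\in\{0,1\}^T$. The outcomes $Y_i$ and confounders $L_i^{(t)}$ are fixed, unknown functions of all $N$ histories. Randomness comes from treatment assignment alone.

The letters $C$ and $c$ denote positive constants that do not depend on $N$ or on the unit. "Bounded" means bounded by such a constant. We write $\|\cdot\|_k$ for the $L^k$ norm, $\|\cdot\|$ for $\|\cdot\|_2$, and $\Rightarrow$ for convergence in distribution.

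### 2.2 Estimands

Fix a proximity level $d\ge0$ and nonempty sets $\Omega_j\subseteq\mathcal N(j,d)$, such as the units at distance exactly $d$ from $j$. Let $Y_i(a,\mathbf A_{-j})$ be the outcome of $i$ when $j$'s history is replaced by $a\in\{0,1\}^T$. The AMR is

$$
\mu_a=\frac1N\sum_{j=1}^N\frac1{|\Omega_j|}\sum_{i\in\Omega_j}\mathrm E\,Y_i(a,\mathbf A_{-j}).
$$

The saturated marginal structural model writes the vector of AMRs as $\mu=\mathbf B\beta$. Here $\mathbf B$ is a fixed invertible matrix whose row $a$ holds the regressors for history $a$. The target is $\beta$.

## 3 Identification and Estimation

### 3.1 Identification Assumptions

Let $V_j^{(t)}$ collect $j$'s treatments before period $t$ and its confounders through period $t$. Put $\pi_j^{(t)}=P(A_j^{(t)}=1\mid V_j^{(t)})$. As in WJ's structural equations (their Section A.1), each treatment is generated from $V_j^{(t)}$ and an independent shock. We may therefore write

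$$
A_j^{(t)}=\mathbf 1\{U_j^{(t)}\le\pi_j^{(t)}\},
$$

where the $U_j^{(t)}$ are independent and uniform on $[0,1]$.

**Assumption 1 (Sequential exchangeability).** For all $i,j,t,a$, the variables $Y_i(a,\mathbf A_{-j})$ and $A_j^{(t)}$ are independent given $V_j^{(t)}$.

**Assumption 2 (Positivity).** For a constant $\eta>0$, we have $\eta\le\pi_j^{(t)}\le1-\eta$.

**Assumption 3 (No anticipation).** Each $L_j^{(t)}$ depends only on treatments assigned before period $t$.

### 3.2 Estimator

Define the neighborhood mean, the propensity score of the observed history, and the inverse probability weight by

$$
\bar Y_j=\frac1{|\Omega_j|}\sum_{i\in\Omega_j}Y_i,\qquad
e_j=\prod_{t=1}^T(\pi_j^{(t)})^{A_j^{(t)}}(1-\pi_j^{(t)})^{1-A_j^{(t)}},\qquad
I_{ja}=\frac{\mathbf 1\{\mathbf A_j=a\}}{e_j}.
$$

Let $\bar I_a=N^{-1}\sum_jI_{ja}$.

**Proposition 1.** *Under Assumptions 1–3,*

$$
\mathrm E\sum_jI_{ja}(\bar Y_j-\mu_a)=0\qquad\text{and}\qquad\|\bar I_a-1\|_4\le CN^{-1/2}.
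$$

WJ's estimator $\hat\beta$ is the weighted regression of $\bar Y_j$ on the regressors for $\mathbf A_j$. The weight is $1/\hat e_j$ times a positive stabilizing factor shared by all units with the same history, where $\hat e_j$ is either $e_j$ or an estimate of it. A saturated regression fits each history separately, so this factor cancels. With $\hat I_{ja}=\mathbf 1\{\mathbf A_j=a\}/\hat e_j$,

$$
\hat\beta=\mathbf B^{-1}\hat\mu,\qquad\hat\mu_a=\frac{\sum_j\hat I_{ja}\bar Y_j}{\sum_j\hat I_{ja}}.\tag{1}
$$

We set $\hat\mu_a=0$ if no unit has history $a$.

## 4 Large-Sample Theory

Let $\Sigma_N=N\,\mathrm{Var}(\hat\beta)$, with smallest eigenvalue $\lambda_N>0$, and put $\sigma=\sqrt{N\lambda_N}$. WJ's conditions on negative powers of $\Sigma_N$ are conditions on the same powers of $\lambda_N$.

### 4.1 Asymptotic Distribution

For a function $F$ of the shocks, let $\delta_{i,p}(F)=\mathrm E|F-\tilde F|$, where $\tilde F$ is its value after the shocks of all units outside $\mathcal N(i,p)$ are redrawn independently. Given numbers $\theta_{N,p}$, call a family $(F_j)$ *local* if it is bounded and $\delta_{i,p}(F_j)\le C\theta_{N,p}$ whenever $d_{ij}\le d\le p$.

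**Assumption 4 (Approximate neighborhood interference).** (a) $\delta_{i,p}(Y_i)\le\theta_{N,p}$ for all $i$ and $p$. (b) For each $t$, the family $(\pi_j^{(t)})$ is local.

If histories are independent across units, then $\pi_j^{(t)}$ and $\mathbf A_j$ depend only on $j$'s own shocks. Part (b) is then automatic, and part (a) is WJ's Assumption 4. The general form also allows assignment probabilities to respond to other units through the confounders.

**Assumption 5 (Bounded potential outcomes).** All potential outcomes are bounded.

**Assumption 6 (Known or regularly estimated propensity scores).** Either $\hat e_j=e_j$, or the following holds. We have $e_j=e_j(\gamma)$ and $\hat e_j=e_j(\hat\gamma)$, with $\gamma$ and $\hat\gamma$ in a convex set of fixed dimension. On this set $1/e_j(\cdot)$ is positive and has bounded first and second derivatives. Moreover,

$$
\|\hat\gamma-\gamma\|_4\le CN^{-1/2},\qquad\Big\|N(\hat\gamma-\gamma)-\sum_j\phi_j\Big\|=o(\sigma),
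$$

where $\mathrm E\phi_j=0$ and the families $\phi_j$ and $\nabla(1/e_j)(\gamma)$ are local.

Proposition 2 below verifies this assumption for logistic regression, the case that WJ work out.

Finally, define the moments of the neighborhood sizes and the *load* of unit $i$:

$$
M_N(q,k)=\frac1N\sum_i|\mathcal N(i,q)|^k,\qquad\ell_i=\sum_{j:\,i\in\Omega_j}\frac1{|\Omega_j|}.
$$

The loads average to one. They are bounded when $\Omega_j=\{j\}$, and more generally when the relation $i\in\Omega_j$ is symmetric and related units have sets of comparable size. Put $q^*=q$ if the loads are bounded, and $q^*=q+2d$ otherwise.

**Theorem 1.** *Suppose that Assumptions 1–6 hold and that, for some $q_N\to\infty$,*

$$
\frac{N\,\theta_{N,\lfloor q_N/2\rfloor}}{\lambda_N}\to0,\qquad\frac{M_N(q_N^*,2)}{\sqrt N\,\lambda_N^{3/2}}\to0.\tag{2}
$$

*Then $\Sigma_N^{-1/2}\sqrt N(\hat\beta-\beta)\Rightarrow N(0,\mathbf I)$.*

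### 4.2 Relation to the Original Statement

WJ assume that $\sup_N\theta_{N,p}\to0$ as $p\to\infty$. They set $\tilde\theta_{N,p}=\theta_{N,\lfloor p/2\rfloor}$ for $p>2d$ and $\tilde\theta_{N,p}=1$ otherwise. For some $\epsilon>0$, they require

$$
\frac{N^{3/2}\tilde\theta_{N,q_N}^{1-\epsilon}}{\lambda_N^{1/2}}\to0,\qquad
\frac{M_N(q_N,2)}{\sqrt N\,\lambda_N^{3/2}}\to0,\qquad
\frac{\sum_{p=0}^N|\mathcal H_N(p,q_N)|\,\tilde\theta_{N,p}^{1-\epsilon}}{N^2\lambda_N^2}\to0.\tag{3}
$$

Here $\mathcal H_N(p,q)$ consists of the quadruples $(i,i',j,j')$ with $d_{ii'},d_{jj'}\le q$ for which $\{i,i'\}$ and $\{j,j'\}$ are at distance $p$.

With bounded loads, the first two conditions in (3) imply (2). The second conditions coincide, and they force $\sigma\to\infty$. Writing $\theta=\theta_{N,\lfloor q_N/2\rfloor}$, we then have $N^2\theta/\sigma^2\le N^2\theta^{1-\epsilon}/\sigma$ for large $N$, which compares the first conditions.

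The three provisos enter WJ's proof (their Section B.2) as follows.

1. They set the covariance between distant resampled blocks to zero. This treats distant assignments as independent, and Assumption 4(b) is an approximate version of it.
2. They infer that their summands are bounded because the outcomes are. The coefficient of $Y_i$ has order $\ell_i$, so this takes the loads to be bounded. Theorem 1 also covers unbounded loads, at the cost of adding $2d$ to the radius.
3. They handle estimated scores by M-estimation theory, although their Assumption 6 asks only for root-$N$ consistency. Our Assumption 6 states the expansion, in the mean-square form suited to the exact variance.

For each proviso, Section A gives an example that satisfies WJ's listed assumptions, all of (3), and the other two provisos, yet has a non-normal limit.

**An illustration.** Place the units on a planar grid, with bounded loads, $\lambda_N\asymp1$ and $\theta_{N,p}\asymp p^{-\alpha}$. Since $M_N(q,2)\asymp q^4$, the conditions in (2) can be met whenever $\alpha>8$. Those in (3) require $\alpha>12$.

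## 5 Extensions

**Logistic propensity scores.** Suppose that $\operatorname{logit}\pi_j^{(t)}=\gamma'x_j^{(t)}$, where the regressors $x_j^{(t)}$ are functions of $V_j^{(t)}$ and form local families. Stacking regressors allows period-specific coefficients. Let $\hat\gamma$ maximize the likelihood over a fixed compact convex set with $\gamma$ in its interior.

**Proposition 2.** *Suppose that Assumptions 1–5 and (2) hold, and that $N^{-1}\sum_{j,t}x_j^{(t)}x_j^{(t)\prime}\succeq c\mathbf I$ outside an event of probability $O(N^{-2})$. Then Assumption 6 holds.*

If the regressors are independent across units, Hoeffding's inequality reduces the last hypothesis to the same kind of lower bound on the expected matrix.

**General weak dependence.** The quadruple condition is also unnecessary when only $\psi$-dependence is available. Let $\xi_1,\dots,\xi_N$ be bounded and centered, and put $s=\|\sum_i\xi_i\|$. Suppose that

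$$
|\mathrm{Cov}(f(\xi_H),g(\xi_{H'}))|\le C|H||H'|\,(\|f\|_\infty+\operatorname{Lip}f)(\|g\|_\infty+\operatorname{Lip}g)\,\vartheta_N\tag{4}
$$

for all sets $H,H'$ more than $q_N$ apart and all bounded functions $f,g$ that are Lipschitz in the $\ell^1$ norm.

**Proposition 3.** *If $N^2\vartheta_N/s\to0$ and $NM_N(q_N,2)/s^3\to0$, then $s^{-1}\sum_i\xi_i\Rightarrow N(0,1)$.*

This can replace the limit theorem that WJ import.

## 6 Conclusion

Asymptotic normality of the weighted estimator follows from two conditions at a single radius. Influences from beyond that radius must be negligible, and neighborhood sizes at that radius must have a small second moment. The decay of interference at intermediate distances plays no role. Estimating $\Sigma_N$, the subject of WJ's Theorem 2, is a separate question that we have not addressed.

---

# Supplementary Material

## A Additional Technical Details

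This section shows that the provisos of Section 4.2 cannot be dropped. The proofs in Section B do not depend on it.

We use two facts. If $G_N\Rightarrow G$ and $\mathrm{Var}(G)$ is nonsingular, then the smallest eigenvalue of $\mathrm{Var}(G_N)$ is eventually bounded away from zero. (Apply Fatou's lemma to the difference of two independent copies.) Also, by convergence of types, the conclusion of Theorem 1 fails if a rescaled linear combination of $\hat\mu$ has a nondegenerate, non-normal limit.

In the first two examples, $N$ is even, $d_{ij}=|i-j|$, $d=0$ and $Y_i=(-1)^i$. Thus $\mu=0$, $\ell_i=1$ and $\theta_{N,p}=0$. With $q_N=\lceil\log N\rceil$, all of (3) holds once $\liminf\lambda_N>0$.

### A.1 Dependence in Treatment Assignment

Take $T=2$ and known scores. Assign the first period by fair coins, and set $L_j^{(2)}=A_1^{(1)}$ and $\pi_j^{(2)}=\frac12-\frac14L_j^{(2)}$.

Given $A_1^{(1)}$, the histories of units $j\ge2$ are i.i.d. with some probability vector $p$. Conditionally, $\sqrt N\hat\mu$ is therefore asymptotically normal with covariance $\operatorname{diag}(1/p_a)-\mathbf 1\mathbf 1'$, whose kernel is spanned by $p$. The two values of $A_1^{(1)}$ give different kernels, so the unconditional limit has nonsingular covariance and $\liminf\lambda_N>0$. Yet $\sqrt N\hat\mu_{(1,1)}$ converges to an equal mixture of $N(0,3)$ and $N(0,7)$.

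### A.2 Irregular Propensity Score Estimates

Take $T=1$ and fair coins. Put $\zeta=2A_1-1$ and $1/\hat e_j=2(1+(-1)^j\zeta/\sqrt N)$. These estimates are root-$N$ consistent. However, (1) gives

$$
\sqrt N(\hat\mu_0,\hat\mu_1)\Rightarrow(\zeta-Z,\ \zeta+Z),
$$

where $Z$ is standard normal and independent of $\zeta$. The limit has covariance $2\mathbf I$ and is not normal.

### A.3 Unbounded Loads

Let $n\ge3$ be odd. Take $n^2$ hubs, each joined to $n$ leaves of its own by edges of length one. Add two units $o,o'$, joined to each other by an edge of length one and to every hub by edges of length $n$. Use path distance, $d=1$, $\Omega_j=\{i:d_{ij}=1\}$, $T=1$, and fair coins with known scores.

Put $\zeta_j=2A_j-1$ and $\kappa=1/\log n$. Let $\tau_h$ be the sum of $\zeta_j$ over the leaves of hub $h$. Set $Y_h=\kappa(\zeta_{o'}+\zeta_o\operatorname{sgn}\tau_h)$ at the hubs, and let all other outcomes be zero. We may take $\theta_{N,p}=4\kappa\mathbf 1\{p<n\}$, so $\sup_N\theta_{N,p}\to0$.

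By (1), $\hat\mu_1$ and $\hat\mu_0$ equal $n^{-3}\sum_hY_h(n\pm\tau_h)+O_P(\kappa/n)$. The law of large numbers then gives the non-normal limit

$$
\frac1{2\kappa}\Big(\hat\mu_1+\hat\mu_0,\ \sqrt n(\hat\mu_1-\hat\mu_0)\Big)\Rightarrow\big(\zeta_{o'},\ \sqrt{2/\pi}\,\zeta_o\big).
$$

In particular, $\sigma^2\ge cN^2\kappa^2/n\ge c\kappa^2n^5$.

Take $q_N=2n$, so that the first expression in (3) is zero. Neighborhoods of this radius have size $O(n)$ at leaves, $O(n^2)$ at hubs and $O(n^3)$ at $o,o'$. The sizes sum to $O(n^4)$ and their squares to $O(n^6)$. The other two expressions in (3) are therefore $O(n^6/\sigma^3)$ and $O(n^8/\sigma^4)$, and both vanish.

## B Proofs

### B.1 Proof for Proposition 1

Fix $a$. Let $J_j^{(0)}=1$. Obtain $J_j^{(t)}$ by multiplying $J_j^{(t-1)}$ by $A_j^{(t)}/\pi_j^{(t)}$ if $a^{(t)}=1$, and by $(1-A_j^{(t)})/(1-\pi_j^{(t)})$ otherwise. Then $J_j^{(T)}=I_{ja}$, and $J_j^{(t-1)}$ is a function of $V_j^{(t)}$.

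Write $Y^*=Y_i(a,\mathbf A_{-j})$. Assumption 1 gives $\mathrm E[J_j^{(t)}\mid V_j^{(t)},Y^*]=J_j^{(t-1)}$. Hence $\mathrm EI_{ja}=1$ and

$$
\mathrm E[I_{ja}Y_i]=\mathrm E[J_j^{(T)}Y^*]=\dots=\mathrm E[J_j^{(0)}Y^*]=\mathrm EY^*.
$$

Averaging over $i\in\Omega_j$ and summing over $j$ proves the first claim.

Now reveal the shocks one at a time, period by period. By Assumptions 2 and 3, the $NT$ variables $J_j^{(t)}-J_j^{(t-1)}$ are bounded martingale differences. Their sum is $N(\bar I_a-1)$. The Azuma–Hoeffding inequality (Azuma, 1967) states that a sum of $m$ martingale differences bounded by $b$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2mb^2)}$. Integrating this tail gives $\|N(\bar I_a-1)\|_4\le C\sqrt N$. ∎

### B.2 Proof for Theorem 1

We begin with summands that are exactly independent at a distance.

**Lemma 1.** *Let $\sim$ be a symmetric, reflexive relation on the units. Let the $X_i$ be centered, with $|X_i|\le b_i$. Suppose that for all $i,j$, possibly equal, $(X_i,X_j)$ is independent of $\{X_k:k\not\sim i,\ k\not\sim j\}$. Put*

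$$
W=\sum_iX_i,\qquad v=\mathrm EW^2,\qquad D_i=\sum_{k\sim i}b_k,\qquad K=\sum_ib_iD_i^2.
$$

*Then $|\mathrm Ee^{\mathrm izW}-e^{-vz^2/2}|\le\frac32K|z|^3$ for all real $z$.*

*Proof.* Let $\varphi(z)=\mathrm Ee^{\mathrm izW}$ and $W_i=\sum_{k\sim i}X_k$. By independence, $\mathrm E[X_ie^{\mathrm izW}e^{-\mathrm izW_i}]=0$. Replace $e^{-\mathrm izW_i}$ by $1-\mathrm izW_i$, with error at most $z^2D_i^2/2$, and sum over $i$. This gives

$$
\Big|\varphi'(z)+z\sum_{i\sim j}\mathrm E[X_iX_je^{\mathrm izW}]\Big|\le\tfrac12Kz^2,\tag{5}
$$

where the sum runs over ordered pairs.

Next, delete from $W$ the terms with $k\sim i$ or $k\sim j$. This changes $e^{\mathrm izW}$ by at most $|z|(D_i+D_j)$ and makes it independent of $X_iX_j$. Therefore

$$
\big|\mathrm E[(X_iX_j-\mathrm EX_iX_j)\,e^{\mathrm izW}]\big|\le2b_ib_j|z|(D_i+D_j).\tag{6}
$$

Over the pairs $i\sim j$, the right sides of (6) sum to $4K|z|$, and the terms $\mathrm EX_iX_j$ sum to $v$. Together with (5), this yields $|\varphi'(z)+vz\varphi(z)|\le\frac92Kz^2$. The lemma follows from

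$$
\varphi(z)-e^{-vz^2/2}=\int_0^ze^{-v(z^2-y^2)/2}\big(\varphi'(y)+vy\varphi(y)\big)\,dy.\qquad∎
$$

Write $q=q_N$, $r=\lfloor q/2\rfloor$ and $\theta=\theta_{N,r}$, and take $N$ large enough that $r\ge d$. Let $i\sim j$ mean $d_{ij}\le q$. Put $w_i=1+\ell_i$, so that $\sum_iw_i=2N$, and

$$
\Delta=\sum_iw_i\Big(\sum_{k\sim i}w_k\Big)^2.
$$

Then $N\le\Delta\le CNM_N(q^*,2)$. The upper bound is immediate for bounded loads. In general, $\sum_{k\sim i}w_k\le2|\mathcal N(i,q+d)|$, and $\mathcal N(i,q+d)\subseteq\mathcal N(j,q+2d)$ whenever $i\in\Omega_j\cup\{j\}$. Summing gives $\Delta\le8NM_N(q+2d,2)$. Thus (2) implies

$$
N^2\theta=o(\sigma^2),\qquad\Delta=o(\sigma^3),\qquad\sigma\to\infty.\tag{7}
$$

Call a sum $S=\sum_iX_i$ *admissible* if $|X_i|\le Cw_i$ and $\delta_{i,r}(X_i)\le Cw_i\theta$. Centering preserves admissibility. So does taking a linear combination of a fixed number of such sums with bounded, nonrandom coefficients.

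**Lemma 2.** *If $S$ is admissible and $\mathrm ES=0$, then $\|S\|=o(\sigma^{3/2})$. If also $\|S\|/\sigma\to1$, then $S/\sigma\Rightarrow N(0,1)$.*

*Proof.* We may center each $X_i$. Let $X_i^*$ be its conditional expectation given the shocks in $\mathcal N(i,r)$, and let $S^*=\sum_iX_i^*$. Jensen's inequality gives $\mathrm E|X_i-X_i^*|\le\delta_{i,r}(X_i)$. Since $|S-S^*|\le CN$,

$$
\|S-S^*\|^2\le CN\,\mathrm E|S-S^*|\le CN^2\theta=o(\sigma^2).
$$

If $k\not\sim i$, then $\mathcal N(k,r)$ and $\mathcal N(i,r)$ are disjoint. The $X_i^*$ therefore have the independence required in Lemma 1. In particular, $\|S^*\|^2\le C\sum_{i\sim j}w_iw_j\le C\Delta$, which proves the first claim. For the second, apply Lemma 1 to the variables $X_i^*/\sigma$. Here $v\to1$ and $K\le C\Delta/\sigma^3\to0$, so Lévy's continuity theorem applies. ∎

**Step 1: Linearization with known scores.** Put

$$
S_a=\sum_jI_{ja}(\bar Y_j-\mu_a)=\sum_i\Big[(Y_i-\mu_a)\sum_{j:\,i\in\Omega_j}\frac{I_{ja}}{|\Omega_j|}\Big].\tag{8}
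$$

This sum has mean zero by Proposition 1. To see that it is admissible, let $d_{ij}\le p$. The shock $U_j^{(t)}$ is not redrawn, and it is independent of the original and redrawn values of $\pi_j^{(t)}$. Hence $\delta_{i,p}(A_j^{(t)})=\delta_{i,p}(\pi_j^{(t)})$. By positivity, $I_{ja}$ is a bounded Lipschitz function of the $A_j^{(t)}$ and $\pi_j^{(t)}$, so it is local. Assumptions 4(a) and 5 now give the required bounds on each bracket in (8).

By (1), $S_a=\bar I_a\,N(\hat\mu_a-\mu_a)$, even when no unit has history $a$. Therefore

$$
N(\hat\mu_a-\mu_a)=S_a+R_a,\qquad R_a=(1-\bar I_a)\,N(\hat\mu_a-\mu_a).\tag{9}
$$

Whenever $|G|\le CN$ and $\|h\|_4\le CN^{-1/2}$, the Cauchy–Schwarz inequality gives

$$
\|hG\|^2\le CN\,\mathrm E[h^2|G|]\le CN\|h\|_4^2\|G\|\le C\|G\|.\tag{10}
$$

Take $h=1-\bar I_a$ and $G=N(\hat\mu_a-\mu_a)$, noting that $\hat\mu_a$ is bounded because it averages bounded outcomes. We obtain $\|R_a\|^2\le C(\|S_a\|+\|R_a\|)$. By Lemma 2,

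$$
\|R_a\|^2\le C(1+\|S_a\|)=o(\sigma^{3/2}).\tag{11}
$$

In vector form,

$$
N(\hat\mu-\mu)=S+R,\qquad\|R\|=o(\sigma),\tag{12}
$$

where the coordinates of $S$ are admissible and centered.

**Step 2: Linearization with estimated scores.** Let $h=\hat\gamma-\gamma$. Define $\hat S_a$ and $G_a$ by (8), with $I_{ja}$ replaced by $\hat I_{ja}$ and by $\mathbf 1\{\mathbf A_j=a\}\nabla(1/e_j)(\gamma)$, respectively. The coordinates of $G_a$ are admissible, and $g_a=\mathrm EG_a/N$ is bounded. Taylor's formula gives

$$
\hat S_a=\Big[S_a+g_a'\sum_j\phi_j\Big]+g_a'\Big(Nh-\sum_j\phi_j\Big)+(G_a-\mathrm EG_a)'h+O(N|h|^2).
$$

The bracket is admissible and centered. The second and fourth terms have norm $o(\sigma)$ by Assumption 6. So does the third, by (10) and Lemma 2. In particular, $\|\hat S_a\|=o(\sigma^{3/2})$.

The average of the $\hat I_{ja}$ differs from $\bar I_a$ by at most $C|h|$, so it too lies within $CN^{-1/2}$ of one in $L^4$. Thus (9)–(11) hold with estimated weights. This proves (12), with the bracket as the $a$th coordinate of $S$.

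**Step 3: Standardization.** Fix a unit vector $u$, and put $y'=\lambda_N^{1/2}u'\Sigma_N^{-1/2}\mathbf B^{-1}$. The vector $y$ is bounded, and by (12),

$$
u'\Sigma_N^{-1/2}\sqrt N(\hat\beta-\beta)=\frac{y'S}{\sigma}+\frac{y'R}{\sigma}.
$$

The left side has variance one, and the last term tends to zero in $L^2$. Hence $\|y'S\|/\sigma\to1$, and Lemma 2 gives $y'S/\sigma\Rightarrow N(0,1)$. Slutsky's lemma and the Cramér–Wold theorem complete the proof. ∎

### B.3 Proof for Proposition 2

The smoothness and locality requirements on $1/e_j$ hold because the regressors are local and the parameter set is compact. Let $h=\hat\gamma-\gamma$, and write the score and information at $\gamma$ as

$$
Q=\sum_jQ_j,\quad Q_j=\sum_tx_j^{(t)}(A_j^{(t)}-\pi_j^{(t)}),\qquad H=\sum_{j,t}\pi_j^{(t)}(1-\pi_j^{(t)})\,x_j^{(t)}x_j^{(t)\prime}.
$$

The $Q_j$ are local and centered. As in Section B.1, $Q$ is a sum of bounded martingale differences, so $\|Q\|_4\le C\sqrt N$. The entries of $H$ are admissible, and $\mathrm EH\succeq cN\mathbf I$ for large $N$.

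Outside the exceptional event, the log-likelihood is strongly concave on the parameter set. Comparing its values at $\hat\gamma$ and $\gamma$ gives $0\le Q'h-cN|h|^2$, so $|h|\le C|Q|/N$. Since $h$ is always bounded, $\mathrm E|h|^4\le CN^{-2}$.

Next, $Q=Hh+O(N|h|^2)$. If $\hat\gamma$ is interior, this is Taylor's formula for the likelihood equation. Otherwise $|h|\ge c$, and it holds because $Q$ and $Hh$ are $O(N)$. By (10) and Lemma 2,

$$
\|(\mathrm EH)h-Q\|\le\|(H-\mathrm EH)h\|+C=o(\sigma).
$$

Assumption 6 therefore holds with $\phi_j=(\mathrm EH/N)^{-1}Q_j$. ∎

### B.4 Proof for Proposition 3

The hypotheses give $s\to\infty$ and $s\le CN$. Repeat the proof of Lemma 1 with $X_i=\xi_i/s$, $b_i=C/s$ and $v=1$, keeping $z$ in a bounded interval. Then $K\le CNM_N(q_N,2)/s^3\to0$.

Independence was used three times: for (5), for (6), and for $\sum_{i\sim j}\mathrm EX_iX_j=v$. Use (4) instead, treating real and imaginary parts separately and truncating the functions $x$ and $xy$ outside the range of the $\xi_i$. After summation, the additional errors are, respectively,

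$$
O\Big(\frac{N^2\vartheta_N}{s}\Big),\qquad O\Big(\frac{N^2\vartheta_N\,M_N(q_N,1)}{s^2}\Big),\qquad O\Big(\frac{N^2\vartheta_N}{s^2}\Big).
$$

All three vanish, because $M_N(q_N,1)\le M_N(q_N,2)^{1/2}=o(s^{3/2}N^{-1/2})=o(s)$. Thus $\varphi'(z)+z\varphi(z)\to0$ uniformly on bounded intervals. Integrating as before gives $\varphi(z)\to e^{-z^2/2}$. ∎
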